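\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title[A geometric mean law for learning monotone Boolean functions]{A geometric mean law for learning monotone Boolean functions with a large boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monotone Boolean function with altogether $m$ minimal upper and maximal lower sets can be verified with $m$ questions to an oracle. Reconstructing an arbitrary one on $n$ variables takes $H_n=\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ questions. We give a deterministic algorithm which, without knowing $m$, reconstructs every monotone Boolean function with $O\big(\sqrt{mH_n}\,\log^3(2H_n/m)\big)$ questions. Conversely, $(1-o(1))\sqrt{mH_n}$ questions are necessary for the functions with at most $m$ such sets, provided that $1\le H_n/m=o(n/\log n)$. For certain much smaller $m$ we prove a lower bound of order $m\log m/(\log\log m)^4$.
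\end{abstract}

\maketitle

\section{Introduction}
\noindent
Suppose that a laboratory wants to know which mixtures of $n$ substances are toxic, and that adding a substance never removes toxicity. The answer is a monotone Boolean function $f$, and each experiment, which we call a question, reveals one of its values. The minimal toxic and the maximal harmless mixtures form the \emph{boundary} of $f$. All of them have to be tested, since their values follow from no other experiment. A laboratory that had guessed $f$ correctly would need nothing else, so the size $m(f)$ of the boundary is the natural yardstick for one that has to find $f$ from scratch.

In the worst case exactly
$$H_n=\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$$
questions are needed, by the results of Korobkov \cite{Korobkov} and Hansel \cite{Hansel}. For the average case see \cite{TT}. Gainanov's algorithm \cite{Gainanov} asks at most $(n+1)m(f)$ questions, and bounds of the same order appear in the work on dualization and data mining \cite{BI,GKM}. Closest to the present paper is that of Kurz \cite{Kurz}, who introduced the optimal ratio $c_n^\star$ between the number of questions and $m(f)$ and showed $(1-o(1))\log_2n\le c_n^\star\le n$. He also observed that a constant ratio is easy to achieve for almost all functions, since these have $m(f)=\Theta(H_n)$ \cite{Korshunov}. He singled out the functions with a smaller boundary as the real difficulty.

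Here we determine how fast the ratio deteriorates when the boundary shrinks. For $m(f)=\varepsilon H_n$ the classical algorithms guarantee the ratio $\min\{1/\varepsilon,n+1\}$. We show that the truth is essentially $1/\sqrt{\varepsilon}$ as long as $1/\varepsilon=o(n/\log n)$. In this range no algorithm does asymptotically better (Theorem~\ref{thm_lower}). On the other hand a single deterministic algorithm has ratio $O\big(\log^3(2/\varepsilon)/\sqrt{\varepsilon}\big)$ for all $n$, all $\varepsilon$, and all monotone functions with $m(f)=\varepsilon H_n$ (Theorem~\ref{thm_upper}). So in this range, up to the logarithmic factor, the cost of learning is the geometric mean of the cost of verifying and the worst case cost. For very small boundaries we show that the ratio can be almost as large as $\log m(f)$ (Theorem~\ref{thm_sparse}).

\section{Preliminaries}

\noindent
We mostly use the notation of \cite{Kurz}. Let $N=\{1,\dots,n\}$ and let $f:2^N\to\{0,1\}$ be monotone. A minimal upper set is an inclusion-minimal set of value $1$, and a maximal lower set is an inclusion-maximal set of value $0$. We call both kinds \emph{boundary sets} and write $m(f)$ for their number. See \cite{BET} for recent results on the structure of the boundary.

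At a given moment a set is \emph{classified} if it contains a set that was answered with $1$ or is contained in a set that was answered with $0$. An algorithm $A$ has reconstructed $f$ when all sets are classified, and $A(f)$ is the number of questions asked until then. We assume that no question is repeated. Every boundary set has to be asked \cite[Lemma~2.1]{Kurz}, so Hansel's result implies $m(f)\le H_n$. The unclassified sets always form a \emph{convex} family: if $S\subseteq T$ are unclassified, then so is every set between them.

The optimal competitivity is $c_n^\star=\min_A\max_f A(f)/m(f)$, where $A$ runs over the deterministic algorithms. We study the finer quantity
$$Q(n,m)=\min_A\,\max\{A(f)\mid m(f)\le m\}\qquad(1\le m\le H_n).$$
Clearly $Q(n,m)\le c_n^\star\cdot m$. Adding an irrelevant variable does not change $m(f)$, so $Q(n,m)$ is non-decreasing in $n$, as in \cite[Lemma~3.5]{Kurz}.

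\section{Lower bounds on the number of questions}

\noindent
The lower bound in \cite{Kurz} compares the number of functions with the number of all answer sequences. We use functions for which almost every answer is the expected one, so that far fewer sequences occur. Counting of this kind is familiar from group testing with few positive responses, see e.g.\ \cite{DeBonis}.

Let $\cX$ and $\cY$ consist of the subsets of $N$ of size $k$ and $k+1$, respectively. Put each member of $\cX$ into $\cA$ independently with probability $\alpha$. Call a member of $\cY$ \emph{free} if it contains no member of $\cA$, and put each free set into $\cB$ independently with probability $\beta$. Let $f(S)=1$ if $S\in\cA$, or if $|S|>k$ and $S\notin\cB$, and let $f(S)=0$ otherwise. This random function is monotone. We set
$$\sigma=(1-\alpha)^k,\quad a=\alpha|\cX|,\quad b=\beta(1-\alpha)\sigma|\cY|,\quad \mu=\big(\alpha+(1-\beta\sigma)^{n-k}\big)|\cX|+\sigma|\cY|,$$
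so that $a$ and $b$ are the expected sizes of $\cA$ and $\cB$.

\begin{lemma}\label{lem_count}
Let $n\to\infty$, $\ln n\le k\le n/2$, $\alpha,\beta\to0$, and $\alpha,\beta,\sigma\ge n^{-2}$. Then, uniformly over all deterministic algorithms $A$, we have with probability $1-o(1)$
$$a/2\le m(f)\le(1+o(1))\mu\quad\text{and}\quad A(f)\ge(1-o(1))\Lambda,\quad\text{where }\Lambda=(a+b)\,\alpha^{-\frac{a}{a+b}}\beta^{-\frac{b}{a+b}}.$$
\end{lemma}
\begin{proof}
Let $F$ be the number of free sets and $G$ the number of members of $\cX$ lying in no member of $\cB$. Every boundary set of size $k$ or $k+1$ is counted by $G$ or $F$, and all members of $\cA$ are boundary sets. Two supersets of $X\in\cX$ in $\cY$ have no other common subset in $\cX$. Given $X\notin\cA$, the $n-k$ supersets of $X$ in $\cY$ therefore belong to $\cB$ independently, each with probability $\beta\sigma$. Hence the expectation of $F+G$ is at most $\mu$.

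Think of one coin for each member of $\cX\cup\cY$. Each of $|\cA|,|\cB|,F,G$ is a sum of at most $n|\cX|$ indicators, and the indicator of a set depends only on the coins within Hamming distance two of it. So the four variances are $O(n^5|\cX|)$. Since $|\cX|$ grows faster than every power of $n$, Chebyshev's inequality shows that with probability $1-o(1)$ all four numbers are within $n^{-10}|\cX|$ of their expectations.

Any other boundary set has size $k-1$ and all its upper neighbors in $\cA$, or size $k+2$ and all its lower neighbors in $\cB$. The expected number of these is at most $2n^2|\cX|\max\{\alpha,\beta\}^k=o(n^{-10}|\cX|)$. So with probability $1-o(1)$ there are at most $n^{-10}|\cX|$ of them. Call $f$ \emph{typical} if all these estimates hold. As $a,b\ge n^{-5}|\cX|$, a typical function satisfies the bounds on $m(f)$. Its probability is
$$\alpha^{|\cA|}(1-\alpha)^{|\cX|-|\cA|}\beta^{|\cB|}(1-\beta)^{F-|\cB|}\le\alpha^a\beta^b e^{-(1-o(1))(a+b)}.$$

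Call an answer \emph{rare} if it is $1$ for a set of size at most $k$, or $0$ for a larger set. A run of $A$ is determined by the positions of its rare answers. For a typical function there are at most $|\cA|+|\cB|\le r:=(1+1/n)(a+b)$ of them. Fix $0<\theta<1$ and let $M=(1-\theta)\Lambda$, so that $r\le M\le n^2r$ for large $n$. The number of typical functions with $A(f)\le M$ is at most
$$\sum_{j\le r}\binom{\lfloor M\rfloor}{j}\le\Big(\frac{eM}{r}\Big)^r\le\Big(\frac{eM}{a+b}\Big)^{a+b}e^{o(a+b)}.$$
Their total probability is thus at most $\big((1-\theta)e^{o(1)}\big)^{a+b}=o(1)$.
\end{proof}

\begin{theorem}\label{thm_lower}
If $n\to\infty$ and $1\le H_n/m=o(n/\log n)$, then $Q(n,m)\ge(1-o(1))\sqrt{mH_n}$.
\end{theorem}
\begin{proof}
Fix $0<\theta<1$ and put
$$\varepsilon=(1-\theta)m/H_n,\qquad k=\lfloor n/2\rfloor,\qquad \alpha=\frac{2\ln(1/\varepsilon)}{n},\qquad\beta=\frac{\alpha}{\varepsilon}.$$
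For large $n$ we have $\theta\le\ln(1/\varepsilon)\le\ln n$, and the hypothesis gives $\beta\to0$. Up to factors $1+O(\ln^2n/n)$ we have $|\cX|=|\cY|=H_n/2$, $\sigma=\varepsilon$, and $a=b=\alpha H_n/2$. In particular Lemma~\ref{lem_count} applies. From $\alpha=o(\varepsilon)$ and $(1-\beta\sigma)^{n-k}\le\varepsilon^{\sigma/\varepsilon}=(1+o(1))\varepsilon$ we get $\mu\le(1+o(1))(1-\theta)m$. Moreover
$$\Lambda=(1+o(1))\frac{\alpha H_n}{\sqrt{\alpha\beta}}=(1+o(1))\sqrt{(1-\theta)mH_n}.$$
Since $\theta$ was arbitrary, the claim follows.
\end{proof}

The distribution does not depend on $A$. By averaging, the same bound holds for the expected number of questions of a randomized algorithm that never errs.

\begin{corollary}\label{cor_lower}
We have $c_n^\star=\Omega\big(\sqrt{n/\log n}\big)$. For a sequence $m=m(n)$ with $2\le m\le H_n$, the ratio $Q(n,m)/m$ is bounded if and only if $H_n/m$ is bounded.
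\end{corollary}
\begin{proof}
Theorem~\ref{thm_lower} gives $c_n^\star\ge(1-o(1))\sqrt{n/(\omega\log n)}$ for every $\omega\to\infty$ with $\omega\le n/\log n$, however slowly it grows. This implies the first claim.

If $H_n/m$ is bounded, use Hansel's algorithm. Otherwise pass to a subsequence on which $H_n/m\to\infty$ and $m$ is either bounded or tends to infinity. In the first case the $n$ functions that depend on one variable give $Q(n,m)\ge\log_2n$. In the second case fix any $C\ge1$. As $H_{j+1}\le2H_j$, there is eventually an $n'\le n$ with $Cm\le H_{n'}\le2Cm$, and then $Q(n,m)\ge Q(n',m)\ge(1-o(1))\sqrt{C}\,m$.
\end{proof}

The ratios obtained so far are $o(\sqrt{\log m})$. Far away from the middle levels the same construction almost squares this.

\begin{theorem}\label{thm_sparse}
Let $k$ be sufficiently large and $n=\lceil e^{\ln^2k}\rceil$. For every deterministic algorithm $A$ there is a monotone function $f$ on $n$ variables, with $m(f)\ge e^k$ and all minimal upper sets of size at most $k+2$, such that
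$$\frac{A(f)}{m(f)}\ge\frac{k}{6\ln^2k}\qquad\text{and}\qquad\frac{A(f)}{m(f)}\ge\frac{\ln m(f)}{6(\ln\ln m(f))^4}.$$
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_count} with $\beta=1/\ln k$ and with $\alpha$ defined by $\sigma=\ln n/(n-k)$, so that $\alpha\sim\ln n/k$. Then $(1-\beta\sigma)^{n-k}\le1/k=o(\alpha)$ and $\sigma|\cY|\sim a$. Hence $\mu\sim2a$ and $b\sim a/\ln k$. Since $\alpha\ge1/k$, we have $\Lambda\ge a\alpha^{-1}\alpha^{b/a}\ge(1-o(1))a/(e\alpha)$. So there is an $f$ with $a/2\le m(f)\le3a$ and
$$\frac{A(f)}{m(f)}\ge(1-o(1))\frac{k}{2e\ln n}.$$
Both claims follow from $2e<6$, $\ln n\sim\ln^2k$, and $e^k\le m(f)\le n^k$.
\end{proof}

If Gainanov's algorithm locates the elements of each minimal upper set by binary search, its ratio on such functions is $O(k\log n)=O(k\log^2k)$. So the first bound is tight up to a power of $\log k$.

\section{A nearly optimal algorithm for large boundaries}

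\noindent
Fix an integer $1\le\ell\le n$ and let $K=2^\ell$. We describe an algorithm $A_\ell$ that asks roughly $H_n/K+K\cdot m(f)$ questions, and remove the parameter at the end. It has two phases.

The first phase greedily asks sets for which both answers classify many others, in the spirit of \cite{TT}. Throughout, a set counts as its own subset and superset. For $j=n,n-1,\dots,\ell$ we do the following: as long as some set has at least $2^j$ unclassified subsets and at least $2^j$ unclassified supersets, we ask it. Let $\cR$ be the family of sets that are unclassified afterwards.

\begin{lemma}\label{lem_thin}
The first phase asks at most $4(\ell+2)H_n/K$ questions, and $|\cR|\le2\ell H_n$.
\end{lemma}
\begin{proof}
After stage $j$ two comparable unclassified sets differ in fewer than $2j$ elements. Otherwise, by convexity, a set halfway between them could still be asked. So the unclassified sets split into at most $2j$ antichains, and by Sperner's theorem there are at most $2jH_n$ of them. Thus stage $j$ begins with at most $2(j+1)H_n$ unclassified sets, which is also true for $j=n$. Each of its questions classifies at least $2^j$ sets. Finally $\sum_{j\ge\ell}2(j+1)2^{-j}=4(\ell+2)/K$.
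\end{proof}

From now on $\cR$ is fixed. Let $\cR_1$ consist of its members with fewer than $K$ supersets in $\cR$, and let $\cR_0=\cR\setminus\cR_1$. Besides the convexity of $\cR$ we use only two properties:
\begin{enumerate}
\item[(P1)] No member of $\cR_1$ is contained in a member of $\cR_0$.
\item[(P2)] Members of $\cR_1$ have fewer than $K$ supersets in $\cR$, and members of $\cR_0$ have fewer than $K$ subsets in $\cR$.
\end{enumerate}
These are symmetric under exchanging $0$ with $1$ and reversing inclusion, so in proofs we treat only one of two dual cases. For $S\in\cR_j$ we call $j$ the \emph{guess} for $S$. The set $S$ is \emph{regular} if $f(S)=j$ and \emph{exceptional} otherwise. We put $\chi(S)=0$ or $\chi(S)=1$ accordingly.

To \emph{settle} a set $Z\in\cR$ means the following. If $Z$ is classified, we do nothing. Otherwise we ask it, and if it is exceptional we speak of a \emph{surprise} at $Z$. After a surprise at $Z\in\cR_0$ we descend to a minimal upper set $Y\subseteq Z$ by trying to delete the elements one at a time, asking only unclassified sets. After a surprise at $Z\in\cR_1$ we dually ascend to a maximal lower set $Y$. By (P2) a surprise takes fewer than $K$ questions, including the first. The boundary set $Y$ is unclassified before the surprise and classified after it, so there are at most $m(f)$ surprises.

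Write $S^i$ for the symmetric difference of $S$ and $\{i\}$. We call $i$ \emph{inward} at $S$ if $S\in\cR_1$ and $i\in S$, or if $S\in\cR_0$ and $i\notin S$. In these two cases we define, respectively,
$$D_i(S)=\{T\in\cR_0\mid T\subseteq S^i,\ T^i\in\cR_1\}\qquad\text{and}\qquad D_i(S)=\{T\in\cR_1\mid T\supseteq S^i,\ T^i\in\cR_0\}.$$
If $i$ is not inward at $S$, then $D_i(S)=\emptyset$. By (P2), applied to $T^i$, a set $T$ belongs to $D_i(S)$ for fewer than $K$ sets $S$.

The second phase visits the sets one after another. Its motivation, which is not used in the proofs, is the following. Suppose that the exceptional sets were scattered at random, with an expected number $\lambda$ of them among the inward neighbors of $S$. Then $S$ would be a boundary set with probability about $e^{-\lambda}$. If half of these neighbors are visited before $S$, then $S$ has to be asked only with probability about $e^{-\lambda/2}$, which is the square root. As nothing is random here, we replace probabilities by forecasts $q(T)$. These are adjusted by the exponentiated gradient rule of Kivinen and Warmuth \cite{KW}, whose potential function we also borrow. The order of the visits is chosen greedily, as in the method of conditional expectations \cite{ES}.

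A \emph{block} of dimension $i$ is a family $\cC$ consisting of all sets with a prescribed intersection with $\{i+1,\dots,n\}$. For $i\ge1$ the element $i$ splits it into two blocks of dimension $i-1$, its halves. Let
$$\delta=\frac{1}{10\ell},\qquad\eta=\frac{\delta}{2K},$$
and initially $q(T)=\eta/K$ for all $T\in\cR$. When a block $\cC$ is processed, each $S\in\cC\cap\cR$ has a \emph{credit} $\varphi_\cC(S)$ and a \emph{price} $p_\cC(S)$. For $\cC=2^N$ all credits are $1/K$ and all prices are $2K$. The second phase is the call $\textsc{Sweep}(2^N)$ of the following procedure, which returns some \emph{tokens} lying on members of $\cC$.

\medskip\noindent
$\textsc{Sweep}(\cC)$. If $\cC=\{S\}$ and $S$ is classified, do nothing. If $\cC=\{S\}$ and $S$ is unclassified, settle $S$, and if it is regular, create and return a token on it. If $\cC$ has dimension $i\ge1$, proceed as follows.
\begin{enumerate}
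\item For $S\in\cC\cap\cR$ let $\tau(S)$ be an unclassified member of $D_i(S)$ with the largest forecast, and let $h(S)$ be this forecast. If there is no such member, then $\tau(S)$ is undefined and $h(S)=0$.
\item For each half of $\cC$, sum $\varphi_\cC(S)h(S)$ over its unclassified members. Let $\cC'$ be a half with the smaller sum and $\cC''$ the other half. In $\cC''$ credits and prices are those of $\cC$. In $\cC'$ they are
$$\varphi_{\cC'}(S)=\min\big\{1,\ \varphi_\cC(S)\big(1+(1-\delta)h(S)\big)\big\},\qquad p_{\cC'}(S)=p_\cC(S)\big(1-(1+\delta)h(S)\big).$$
\item For each $T\in\cR$ let $g_T$ be the sum of $\varphi_\cC(S)$ over the unclassified $S\in\cC''$ with $\tau(S)=T$. Multiply $q(T)$ by $e^{-\eta g_T}$.
\item Call $\textsc{Sweep}(\cC')$.
\item List the sets $S$ that carry a token returned in step 4 and for which $i$ is inward and $S^i$ is unclassified. Then do the following for each listed $S$.
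\begin{enumerate}
\item If $S$ and $S^i$ have the same guess, settle $S^i$. If $S^i$ is regular, move the token to it.
\item Otherwise \emph{raise} $q(S^i)$ by the factor $e^{\eta p_\cC(S)}$. If now $q(S^i)>\eta$, settle $S^i$.
\end{enumerate}
\item Call $\textsc{Sweep}(\cC'')$.
\item Delete the token of each $S$ treated in step 5(b) for which $S^i$ is exceptional. Return all other tokens from steps 4 and 6.
\end{enumerate}

\medskip\noindent
When $\textsc{Sweep}(\cC)$ returns, all members of $\cC$ are classified. So step 7 needs no questions, and $A_\ell$ reconstructs $f$. During the call only members of $\cC$ are settled or raised, although the descent or ascent of a surprise may leave $\cC$. In step 1 every unclassified set has forecast at most $\eta$. Hence $h(S)\le\eta$, credits lie in $(0,1]$, and prices lie in $(0,2K]$. A forecast that exceeds $\eta$ is at most $\eta e^\delta\le2\eta$ and never changes again.

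\begin{lemma}\label{lem_token}
Let $\cC$ have dimension $i$. If $\textsc{Sweep}(\cC)$ returns a token on $S$, then $S$ is a regular member of $\cC$ that was unclassified when the call began, and $f(S^j)\ne f(S)$ for all $j\le i$ that are inward at $S$. Each token moves fewer than $\ell$ times, and $\textsc{Sweep}(2^N)$ returns at most $m(f)$ tokens.
\end{lemma}
\begin{proof}
We prove the first statement by induction on $i$. Only the condition on $f(S^j)$ needs an argument. For $S\in\cR_1$ it says that $S$ is minimal among the members of $\cC$ of value $1$.

Consider a token on $S\in\cR_1$ returned in step 6. If $i\in S$, then $S^i\in\cC'$ was classified while $S$ was not. So $f(S^i)=0$.

Now consider a token on $S\in\cR_1$ returned in step 4, with $i\in S$. Suppose that $S^i$ has value $1$ and is classified at the end of step 4. As $S$ was unclassified before that step, some subset $V$ of $S^i$ was answered with $1$ during it. All members of $\cC'$ contain $i$ and $V$ does not. So $V$ was asked in the descent from a surprise at some $Z\in\cC'\cap\cR_0$. The set $S\cap Z\in\cC'$ contains $V$ and hence has value $1$. The minimality of $S$ in $\cC'$ gives $S\subseteq Z$, contradicting (P1).

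Consequently $f(S^i)=1$ is possible only if $S$ is listed in step 5. In that case the token is deleted or moved to $S^i$, and in the latter case $S^i$ is minimal in $\cC$ because $S$ is minimal in $\cC'$. This completes the induction.

If a token has moved $d$ times and lies on $S\in\cR_1$, then $S$ has at least $2^d$ supersets in $\cR$ by convexity. So $d<\ell$ by (P2). A set receives a token only in a step in which it becomes classified, and it receives at most one. So the tokens returned at the end lie on different boundary sets.
\end{proof}

There may be many more exceptional sets than boundary sets, but only few of them affect the analysis.

\begin{lemma}\label{lem_raise}
At most $\ell\cdot m(f)$ exceptional sets ever have their forecast raised.
\end{lemma}
\begin{proof}
Let $T=S^i\in\cR_0$ be exceptional and raised in step 5(b) for a block $\cC$ of dimension $i$. Then $T$ becomes classified during step 5 or 6, through a subset that is answered with $1$. By (P1) this subset lies in $\cR_0$ and is asked in a surprise at some $Z\in\cC''\cap\cR_0$. The descent of this surprise ends at a minimal upper set $Y\subseteq Z\cap T$.

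Let $Y_i=Y\cup(Z\cap\{i+1,\dots,n\})$. The set $Y_i\cup\{i\}$ belongs to $\cC'$, has value $1$, and is contained in $S$. By Lemma~\ref{lem_token} it equals $S$, so $T=Y_i$. For a fixed surprise the sets $Y_1,\dots,Y_n$ form a chain between $Y$ and $Z$. Convexity and (P2) give $|Z\setminus Y|<\ell$, so this chain has at most $\ell$ different members. There are at most $m(f)$ surprises.
\end{proof}

The next lemma says that every new token is paid for by its credit or by its price.

\begin{lemma}\label{lem_leaf}
For all $S\in\cR$ we have $\varphi_{\{S\}}(S)+p_{\{S\}}(S)\ge1$.
\end{lemma}
\begin{proof}
Let $h_1,h_2,\dots$ be the values of $h(S)$ in those blocks for which $S\in\cC'$. If $\varphi_{\{S\}}(S)<1$, then $\prod_j(1+(1-\delta)h_j)<K$. For $0\le x\le\delta$ we have $\ln(1+x)\ge(1-\delta)x$ and $-\ln(1-x)\le x/(1-\delta)$. Hence $(1-\delta)^2\sum_jh_j<\ln K$ and
$$-\sum_j\ln\big(1-(1+\delta)h_j\big)\le\frac{1+\delta}{(1-\delta)^3}\ln K\le(1+6\delta)\ln K\le\ln(2K).$$
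Thus $p_{\{S\}}(S)\ge1$.
\end{proof}

\begin{lemma}\label{lem_main}
Let $t$ be the number of tokens ever created and $z$ the number of sets whose final forecast exceeds $\eta$. Then
$$t+z\le\frac{2|\cR|}{K}+30\,\ell^3K\cdot m(f).$$
\end{lemma}
\begin{proof}
Let $\Phi(\cC)$ be the sum of $\varphi_\cC(S)$ over the $S\in\cC$ that are unclassified when $\textsc{Sweep}(\cC)$ begins. Let $\Pi(\cC)$ be the sum of $p_\cC(S)$ over the positions $S$ of the tokens it returns. We also follow the potential
$$\Psi=\frac1\eta\sum_{T\in\cR}\big(q(T)-\chi(T)\ln q(T)\big).$$
Every update multiplies some $q(T)$ by $e^{\pm\eta g}$ with $0\le g\le2K$. In step 3 this holds because $g_T$ is a sum of fewer than $K$ credits. For $0\le x\le\delta$ we have $e^{-x}\le1-(1-\delta)x$ and $e^x\le1+(1+\delta)x$. So, with $q(T)$ denoting the old value, $\Psi$ changes by at most
\begin{equation}\label{eq_psi}
g\big(\chi(T)-(1-\delta)q(T)\big)\ \text{ in step 3},\qquad g\big((1+\delta)q(T)-\chi(T)\big)\ \text{ in step 5(b)}.
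\end{equation}
Fix a block $\cC$ of dimension $i\ge1$. Let $\Delta_3(\cC)$ and $\Delta_5(\cC)$ be the changes of $\Psi$ in its own steps 3 and 5.

We first consider the credits. By the choice in step 2, the total credit of the unclassified members of $\cC'$ grows by at most $(1-\delta)\sum_Tg_Tq(T)$, with the forecasts taken before step 3. Let $S\in\cC''\cap\cR_1$ be such that $\tau(S)$ is exceptional. Then $S^i\supseteq\tau(S)$ has value $1$ and belongs to $\cC'$. So $S$ is classified before step 6 and does not contribute to $\Phi(\cC'')$. Together with the dual case this removes credits of total size $\sum_Tg_T\chi(T)$. By (\ref{eq_psi}) we obtain
\begin{equation}\label{eq_phi}
\Phi(\cC')+\Phi(\cC'')+\Delta_3(\cC)\le\Phi(\cC).
\end{equation}

Next we consider the prices. A token from step 6 contributes equally to $\Pi(\cC'')$ and $\Pi(\cC)$. A token from step 4 that stays on $S$ contributes $p_\cC(S)\ge p_{\cC'}(S)$. If a token moves from $S$ to $S^i$, then $D_j(S^i)\subseteq D_j(S)$ for all $j>i$. So in every larger block containing $\cC$ the two sets were in the same half and satisfied $h(S^i)\le h(S)$. This gives $p_\cC(S^i)\ge p_\cC(S)\ge p_{\cC'}(S)$.

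For a token treated in step 5(b) put $T=S^i$ and $g=p_\cC(S)$. Its contribution to $\Pi(\cC)-\Pi(\cC')$ is exactly
$$g(1-\chi(T))-g\big(1-(1+\delta)h(S)\big)=g\big((1+\delta)h(S)-\chi(T)\big).$$
In step 1 the set $T$ was an unclassified member of $D_i(S)$. It was not raised in step 4, because $T\notin\cC'$. Hence $h(S)\ge q(T)$ just before the raise, and (\ref{eq_psi}) yields
\begin{equation}\label{eq_pi}
\Pi(\cC')+\Pi(\cC'')+\Delta_5(\cC)\le\Pi(\cC).
\end{equation}

Let $\Delta$ be the total change of $\Psi$. We add (\ref{eq_phi}) and (\ref{eq_pi}) over all blocks of positive dimension. With Lemmas~\ref{lem_leaf} and~\ref{lem_token} this gives
$$t+\Delta\le\sum_{S\subseteq N}\big(\Phi(\{S\})+\Pi(\{S\})\big)+\Delta\le\Phi(2^N)+\Pi(2^N)\le\frac{|\cR|}{K}+2K\cdot m(f).$$
It remains to bound $\Delta$ from below. The sum $\frac1\eta\sum_Tq(T)$ starts at $|\cR|/K$ and ends at no less than $z$. The final value of $\ln q(T)$ exceeds the initial one only if $T$ was raised, and then by at most $\ln(2K)$. By Lemma~\ref{lem_raise},
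$$\Delta\ge z-\frac{|\cR|}{K}-\frac{\ell\ln(2K)}{\eta}\,m(f)\ge z-\frac{|\cR|}{K}-28\,\ell^3K\cdot m(f).$$
The last two displays imply the claim.
\end{proof}

\begin{theorem}\label{thm_upper}
There are an absolute constant $C$ and a deterministic algorithm $A$ such that every monotone Boolean function $f$ on $n$ variables satisfies
$$A(f)\le C\sqrt{m(f)H_n}\,\log_2^3\frac{2H_n}{m(f)}.$$
\end{theorem}
\begin{proof}
Write $m=m(f)$. Each question of the second phase belongs to a surprise, creates a token, moves a token, or concerns a set counted by $z$. So this phase asks at most $Km+\ell t+z$ questions. Lemmas~\ref{lem_thin} and~\ref{lem_main} give
$$A_\ell(f)\le\frac{4(\ell+2)H_n}{K}+\frac{4\ell^2H_n}{K}+31\,\ell^4Km\le16\,\ell^22^{-\ell}H_n+31\,\ell^42^\ell m.$$
The algorithm $A$ simulates $A_n,A_{n-1},\dots,A_1$, each from scratch, until one of them finishes. It abandons $A_\ell$ if that algorithm would exceed $47\,\ell^22^{-\ell}H_n$ questions. If none finishes, it runs Hansel's algorithm. The total is always $O(H_n)$, which suffices if $H_n<4m$.

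Otherwise let $L\ge1$ be the largest integer with $L2^L\le\sqrt{H_n/m}$. Then $L\le\log_2(H_n/m)\le n$, and $A_L$ stays within its budget. The maximality of $L$ gives $2^{-L}<2(L+1)\sqrt{m/H_n}$. Therefore
$$A(f)\le\sum_{\ell\ge L}47\,\ell^22^{-\ell}H_n=O\big(L^22^{-L}H_n\big)=O\big(L^3\sqrt{mH_n}\big),$$
as claimed.
\end{proof}

\begin{corollary}\label{cor_law}
If $n\to\infty$ and $m=\varepsilon H_n$ with $1\le1/\varepsilon=o(n/\log n)$, then
$$\frac{1-o(1)}{\sqrt{\varepsilon}}\le\frac{Q(n,m)}{m}\le O\!\left(\frac{\log^3(2/\varepsilon)}{\sqrt{\varepsilon}}\right).$$
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm_lower} and~\ref{thm_upper}, noting that $\sqrt{x}\log^3(2/x)=O\big(\sqrt{\varepsilon}\log^3(2/\varepsilon)\big)$ for $0<x\le\varepsilon$.
\end{proof}

\section{Conclusion}

\noindent
The constant competitivity available for typical monotone Boolean functions is lost as soon as the boundary has size $o(H_n)$. For boundary sizes $m$ with $H_n/m=o(n/\log n)$ the optimal ratio grows like $\sqrt{H_n/m}$, up to a factor $O(\log^3(2H_n/m))$, and randomization can save at most this factor. We do not know whether the factor is needed, or whether $Q(n,m)\sim\sqrt{mH_n}$ holds throughout this range.

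We have not determined $c_n^\star$ itself. The algorithm of Theorem~\ref{thm_upper} has ratio $O(\sqrt n\log^3n)$ on all functions with $m(f)\ge H_n/n$, which matches Corollary~\ref{cor_lower} up to logarithmic factors. For $m(f)\le H_n/n^2$, however, its guarantee is no better than Gainanov's. One obstacle is that every member of $\cR$ receives an initial credit, even if a single boundary set classifies exponentially many of them.

\end{document}
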